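# Exact Parameter Conditions for Alternated Inertial Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the inertial parameters for which the alternated inertial fixed point algorithm converges weakly for every sequence of $c$-averaged mappings on a real Hilbert space that has a common fixed point and satisfies a demiclosedness condition. The excesses of the parameters over the known bound $(1-c)/c$ must be summable, and this is sufficient. If the residuals of consecutive mappings are comparable, the exact condition becomes square summability of the excesses over an explicit, strictly larger threshold. For monotone parameter sequences, this condition is exact even for a single mapping. For a single firmly nonexpansive mapping, the bound $1$ is thereby raised to the optimal value $\sqrt2$. For a single mapping and parameters not exceeding the threshold, we also determine the worst-case residual up to a factor depending only on $c$.

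**Keywords:** Averaged mapping, fixed point, alternated inertia, weak convergence, convergence rate, Hilbert space.

**2020 Mathematics Subject Classification:** Primary 47H09; Secondary 47H05, 47J26, 90C25.

## 1. Introduction

Inertial extrapolation is a common way of speeding up fixed point iterations, but it usually destroys Fejér monotonicity. Mu and Peng [14] observed that the even iterates of the proximal point algorithm keep this property if one extrapolates only at every second step, with parameters $\gamma_k\le1$. Iutzeler and Hendrickx [11] extended this to a $c$-averaged mapping on $\mathbb R^d$ under the condition $\gamma_k\le(1-c)/c$. They also used larger parameters, either for affine mappings with real spectrum or together with restarts. See [12] for the proximal gradient algorithm and [16] for quantitative results in the range $\gamma_k\le(1-c)/c$.

Matsushita [13, Theorem 3.5] treated sequences $\{T_k\}$ of $c$-averaged mappings on a Hilbert space. Under a demiclosedness condition, he proved weak convergence to a common fixed point when
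$$\limsup_k\gamma_k<(1-c)/c. \tag{1}$$
To our knowledge, $(1-c)/c$ is still the best available bound for the unmodified algorithm, even when all $T_k$ are equal.

We replace (1) by necessary and sufficient conditions. Let $\rho\in[1,\infty]$ bound the ratio of the residual of $T_{2n}$ to that of $T_{2n-1}$ (Assumption 3.2). The value $\rho=\infty$ imposes no restriction and gives the setting of [13], while a single mapping has $\rho=1$. Define
$$\gamma^*(c,\rho):=\frac{1-2c+\sqrt{1+4c(1-c)\rho^{-2}}}{2c}. \tag{2}$$
This number equals $(1-c)/c$ for $\rho=\infty$ and is strictly larger otherwise. Our condition is
$$\sum_{n=1}^\infty\big(\gamma_{2n+1}-\gamma^*(c,\rho)\big)_+^{\nu}<\infty,\qquad \nu:=\begin{cases}2&(\rho<\infty),\\1&(\rho=\infty).\end{cases} \tag{3}$$
We prove the following results.

- Under Assumption 3.2, condition (3) implies weak convergence (Theorem 3.4). If (3) fails, some sequence of mappings on $\ell^2$ satisfying that assumption produces unbounded iterates (Theorem 4.1).
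- If $\{\gamma_{2n+1}\}$ is monotone and (3) fails for $\rho=1$, a single mapping on $\ell^2$ already produces unbounded iterates (Theorem 4.3). This mapping cannot always be taken linear.
- For a single mapping and $\gamma_{2n+1}\le\gamma^*(c,1)$, we obtain matching upper and lower bounds for the residual, up to a factor depending on $c$ (Theorem 3.7). For constant parameters, the residual is $o(k^{-1/2})$ below the threshold and $o(k^{-1/4})$ at it.

The idea that short steps can compensate for long ones is known in convex minimization [1, 9, 18], where the proofs use function values. It also appears for independent random relaxations in [4]. Our estimates combine nonexpansiveness inequalities at several iterates, in the spirit of performance estimation [6]. Planar rotations are standard extremal examples [10]. Building a mapping by extension from a prescribed orbit goes back to [7]; see also [3].

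Section 2 collects notation and tools. Section 3 proves convergence and Section 4 proves sharpness. Sections 5 and 6 treat projection and forward-backward algorithms, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $I$ is the identity, $\mathbb N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product. A sequence $\{z_n\}$ is *Fejér monotone* with respect to $C$ if $\{\|z_n-u\|\}$ is nonincreasing for each $u\in C$.

Fix $c\in(0,1)$ and put
$$p:=c(1-c),\qquad \beta:=\frac{1-c}{c},\qquad q(\gamma):=\frac{(1+\gamma)(\gamma-\beta)}{\beta}.$$
If $b=c(1+\gamma)$, then $b(b-1)=p\,q(\gamma)$. We have $q\le0$ on $[0,\beta]$, $q'\ge1$ on $[\beta,\infty)$, and $q(\gamma^*(c,\rho))=\rho^{-2}$. Hence
$$(\gamma-\gamma^*(c,\rho))_+\le(q(\gamma)-\rho^{-2})_+\le L\,(\gamma-\gamma^*(c,\rho))_+. \tag{4}$$
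The first inequality holds for all $\gamma\ge0$. The second holds on each bounded subset of $[0,\infty)$ with a suitable $L$.

A mapping $T:\mathcal H\to\mathcal H$ is *$c$-averaged* if $T=(1-c)I+cS$ with $S$ nonexpansive. Every $\alpha$-averaged mapping with $\alpha\le c$ is $c$-averaged, and *firmly nonexpansive* means $\frac12$-averaged. We write $G:=I-S$, so that $T=I-cG$, and
$$Q(x,y):=\|x-y\|^2-\|Sx-Sy\|^2=2\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2\ge0.$$
For $x^+=x-\lambda Gx$ and $u\in\mathrm{Fix}(T)$, expanding the squares gives
$$\|x^+-u\|^2=\|x-u\|^2+\lambda(\lambda-1)\|Gx\|^2-\lambda Q(x,u), \tag{5}$$
$$Q(x,x^+)=\lambda(\|Gx\|^2-\|Gx^+\|^2)+(\lambda-1)\|Gx-Gx^+\|^2. \tag{6}$$

We use three classical facts.

- *Opial's lemma* [2, Lemma 2.47]: if $C\ne\emptyset$, $\{\|z_n-u\|\}$ converges for each $u\in C$, and all weak sequential cluster points of $\{z_n\}$ lie in $C$, then $\{z_n\}$ converges weakly to a point of $C$.
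- *Demiclosedness* [2, Corollary 4.28]: if $T:\mathcal H\to\mathcal H$ is nonexpansive, $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$, then $Tv=v$.
- *The Kirszbraun–Valentine theorem* [17]: a nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.

## 3. Fixed point algorithm and convergence results

We study the iteration of [13].

**Algorithm 3.1.** *Given $x_0,x_1\in\mathcal H$, $\{\gamma_k\}\subset[0,\infty)$ and mappings $T_k:\mathcal H\to\mathcal H$, set for $k\in\mathbb N$*
$$\overline x_k=\begin{cases}x_k&(k\text{ even}),\\x_k+\gamma_k(x_k-x_{k-1})&(k\text{ odd}),\end{cases}\qquad x_{k+1}=T_k\overline x_k.$$

We use the abbreviations
$$z_n:=\overline x_{2n-1},\qquad y_n:=x_{2n},\qquad q_n:=q(\gamma_{2n+1}),\qquad b_n:=c(1+\gamma_{2n+1}).$$
Thus $y_n=T_{2n-1}z_n$ and $z_{n+1}=y_n-(1+\gamma_{2n+1})(y_n-T_{2n}y_n)$. The point $x_{2n+1}$ lies on the segment $[y_n,z_{n+1}]$. Any $z_1$ can be obtained by taking $x_0=x_1=z_1$.

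As noted in [11], alternated inertia is a form of alternated relaxation. If $T_k=(1-c)I+cS_k$, then
$$\overline x_{k+1}=(1-\lambda_k)\overline x_k+\lambda_kS_k\overline x_k,\qquad\lambda_{2n-1}=c,\quad\lambda_{2n}=b_n. \tag{7}$$

### 3.1. Convergence analysis

**Assumption 3.2.** Let $c\in(0,1)$ and $\rho\in[1,\infty]$.

(B1) Each $T_k$ is $c$-averaged, and $C:=\bigcap_k\mathrm{Fix}(T_k)\neq\emptyset$.

(B2) If $k_1<k_2<\cdots$, $v_j\rightharpoonup v$ and $v_j-T_{k_j}v_j\to0$, then $v\in C$.

(B3) If $\rho<\infty$, there is a summable sequence $\{e_n\}\subset[0,\infty)$ such that
$$\|x-T_{2n}x\|\le\rho\|x-T_{2n-1}x\|+e_n\operatorname{dist}(x,C)\qquad(x\in\mathcal H,\ n\in\mathbb N).$$

Conditions (B1) and (B2) are the hypotheses on the mappings in [13, Theorem 3.5]. A single $c$-averaged mapping with a fixed point satisfies all three conditions with $\rho=1$ and $e_n=0$.

In the next lemma, a gain of order $\varepsilon$ costs only $\varepsilon^2$. This is the source of the exponent $2$ in (3).

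**Lemma 3.3.** *Let $T$ be $c$-averaged, $u\in\mathrm{Fix}(T)$, $z\in\mathcal H$ and $y=Tz$. Then, for every $\varepsilon\ge0$,*
$$\|y-u\|^2+(1+\varepsilon)\beta\|y-Ty\|^2\le(1+2\varepsilon^2)\|z-u\|^2.$$

**Proof.** We may take $u=0$. Put $g=Gz$ and $g'=Gy$, so that $y=z-cg$ and $\beta\|y-Ty\|^2=p\|g'\|^2$. By (5) and (6),
$$\|z\|^2-\|y\|^2-p\|g'\|^2=cQ(z,0)+(1-c)Q(z,y)+(1-c)^2\|g-g'\|^2. \tag{8}$$
If $\varepsilon>2c$, the claim follows from (8), because $\|g'\|\le2\|y\|\le2\|z\|$ gives $\varepsilon p\|g'\|^2\le4c\varepsilon\|z\|^2\le2\varepsilon^2\|z\|^2$.

Let $\varepsilon\le2c$. Substituting $y=z-cg$ and $Sz=z-g$, one checks the identity
$$-2c\|g'\|^2=-Q(z,0)+Q(y,0)+Q(z,y)+2(1-c)\|g-g'\|^2+2\langle g-g',Sz\rangle.$$
Multiply it by $\varepsilon(1-c)/2\le c$ and add it to (8). All the $Q$-terms then have nonnegative coefficients, so
$$\|z\|^2-\|y\|^2-(1+\varepsilon)p\|g'\|^2\ge(1-c)^2\|g-g'\|^2+\varepsilon(1-c)\langle g-g',Sz\rangle\ge-\frac{\varepsilon^2}4\|Sz\|^2.$$
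The claim follows since $\|Sz\|\le\|z\|$. □

**Theorem 3.4.** *Suppose that Assumption 3.2 and (3) hold. Then Algorithm 3.1 has the following properties.*

(i) *$\{\|z_n-u\|\}$ converges for each $u\in C$. If $\gamma_{2n+1}\le\gamma^*(c,\rho)$ for all $n$, and $e_n\equiv0$ in case $\rho<\infty$, then $\{z_n\}$ is Fejér monotone with respect to $C$.*

(ii) *The whole sequence $\{x_k\}$ has a weak limit, which belongs to $C$.*

(iii) *If $\rho<\infty$, then $x_{k+1}-x_k\to0$ and $x_k-T_kx_k\to0$.*

**Proof.** By (3), $\{\gamma_{2n+1}\}$ is bounded. Fix $u\in C$ and put $D_n=\|z_n-u\|$. Applying (5) with $\lambda=c$ and with $\lambda=b_n$ gives
$$\|y_n-u\|^2\le D_n^2-\beta\|z_n-y_n\|^2, \tag{9}$$
$$D_{n+1}^2\le\|y_n-u\|^2+\beta q_n\|y_n-T_{2n}y_n\|^2. \tag{10}$$
We first prove (i) and show that $z_n-y_n\to0$.

Let $\rho=\infty$. Since $\|y_n-T_{2n}y_n\|\le2D_n$, we have
$$D_{n+1}^2\le\big(1+4\beta(q_n)_+\big)D_n^2-\beta\|z_n-y_n\|^2.$$
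By (3) and (4), $\sum_n(q_n)_+<\infty$, and both claims follow.

Let $\rho<\infty$. Put $r_n=\|y_n-T_{2n-1}y_n\|\le2D_n$ and $\varepsilon_n=(\rho^2q_n-1)_+$. By (3) and (4), $\sum_n\varepsilon_n^2<\infty$. By (B3), there is a constant $M$ such that
$$\beta q_n\|y_n-T_{2n}y_n\|^2\le\beta(q_n)_+(\rho r_n+e_nD_n)^2\le(1+\varepsilon_n)\beta r_n^2+Me_nD_n^2.$$
Insert this in (10) and apply Lemma 3.3 to $T_{2n-1}$ with $\varepsilon=\varepsilon_n+\eta$. For every $\eta\ge0$ we obtain
$$D_{n+1}^2\le(1+4\varepsilon_n^2+4\eta^2+Me_n)D_n^2-\eta\beta r_n^2. \tag{11}$$
The choice $\eta=0$ proves (i). For $\eta>0$, (11) then gives $\beta\limsup_nr_n^2\le4\eta\lim_nD_n^2$. Letting $\eta\downarrow0$ shows that $r_n\to0$. By (B3),
$$\|z_{n+1}-y_n\|\le(1+\gamma_{2n+1})(\rho r_n+e_nD_n)\to0. \tag{12}$$
Hence $\|y_n-u\|$ and $D_n$ have the same limit, and (9) gives $z_n-y_n\to0$.

In both cases, $z_n-T_{2n-1}z_n\to0$. By (B2) and Opial's lemma, $\{z_n\}$ converges weakly to a point of $C$. The sequences $x_{2n}=y_n$ and $x_{2n+1}\in[y_n,z_{n+1}]$ have the same weak limit. This proves (ii).

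If $\rho<\infty$, then (12) and $z_n-y_n\to0$ give $x_{k+1}-x_k\to0$ and $\overline x_k-x_k\to0$. Finally,
$$\|x_k-T_kx_k\|\le\|x_k-x_{k+1}\|+\|\overline x_k-x_k\|\to0.\qquad\square$$

**Remark 3.5.**

- Condition (1) implies (3) for every $\rho$. The mappings $T_k=(1-\alpha_k)I+\alpha_kS$ with $0<d\le\alpha_k\le c$, considered in [13, Theorem 3.5 (iii)], satisfy (B3) with $\rho=c/d$. So Theorem 3.4 contains parts (ii) and (iii) of that theorem.
- Whenever $\gamma_{2n+1}\le\beta$, (9) and (10) give $\|x_{2n+2}-u\|\le\|x_{2n}-u\|$. This is the Fejér property used in [11, 13, 14], and it fails for every larger parameter. Indeed, on $\mathbb R$ take $S=I-2P_{[0,1]}$, where $P$ denotes the metric projection, with $u=0$ and $z_1=1+2c$. If $\gamma_3>\beta$, then $x_2=1$ and $x_4=1-2b_1<-1$. For this reason we follow the extrapolated points $z_n$.

### 3.2. Convergence rates

For a single mapping, the residuals at the even iterates remain monotone up to the new threshold.

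**Lemma 3.6.** *Let $T$ be $c$-averaged and $0\le\gamma\le\gamma^*(c,1)$. For $y\in\mathcal H$, put $z=y-(1+\gamma)(y-Ty)$ and $y'=Tz$. Then $\|y'-Ty'\|\le\|y-Ty\|$.*

**Proof.** Put $b=c(1+\gamma)$, so that $b(b-1)\le p$. Let $v=Gy-Gz$, $w=Gz-Gy'$ and $E=\|Gy\|^2-\|Gy'\|^2$. Suppose that $E<0$. Two applications of (6) give
$$E\ge\frac{1-c}{c}\|w\|^2-\frac{b-1}{b}\|v\|^2.$$
Hence $b>1$ and
$$\|w\|^2\le\frac{c^2}{b^2}\,\frac{b(b-1)}p\|v\|^2\le\frac{c^2}{b^2}\|v\|^2.$$
Since $y-y'=bGy+cGz$, we also have
$$0\le Q(y,y')=(b+c)E+(b-1)\|v+w\|^2+c(\|w\|^2-\|v\|^2).$$
By the triangle inequality,
$$(b+c)E\ge(\|v\|+\|w\|)\big[(1+c-b)\|v\|-(b+c-1)\|w\|\big].$$
The expression in square brackets is at least $\big(p-b(b-1)\big)\|v\|/b\ge0$. This is a contradiction. □

**Theorem 3.7.** *Let $T_k=T$ be $c$-averaged with $\mathrm{Fix}(T)\ne\emptyset$, and let $\gamma_{2n+1}\le\gamma^*(c,1)$ for all $n$. Put*
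$$R=\operatorname{dist}(z_1,\mathrm{Fix}(T)),\qquad r_n=\|x_{2n}-Tx_{2n}\|,\qquad\Lambda_n=\sqrt n+\sum_{j=1}^n(1-q_j).$$

(i) *We have $\|x_{2n+1}-Tx_{2n+1}\|\le r_n$, $\ r_n^2\le3R^2/(\beta\Lambda_n)$, and $\Lambda_nr_n^2\to0$.*

(ii) *For each $n$, some linear $c$-averaged mapping on $\mathbb R^2$ and some starting point with $R=1$ give $r_n^2\ge c^2/(2\Lambda_n)$.*

**Proof.** (i) The first inequality holds because $x_{2n+1}=Tx_{2n}$. Let $u$ be the projection of $z_1$ onto $\mathrm{Fix}(T)$, so that $D_j=\|z_j-u\|\le R$. By (10) and Lemma 3.3,
$$\beta(\eta+1-q_j)r_j^2\le D_j^2-D_{j+1}^2+2\eta^2D_j^2\qquad(\eta\ge0). \tag{13}$$
Here $q_j\le1$, and $\{r_j\}$ is nonincreasing by Lemma 3.6. Take $\eta=\sigma/\sqrt n$ with $\sigma\in(0,1]$, and sum over $m\le j\le n$. With $K_m=\sum_{j<m}(2-q_j)$, this gives
$$\beta(\sigma\Lambda_n-K_m)r_n^2\le D_m^2-D_{n+1}^2+2\sigma^2R^2.$$
The case $m=\sigma=1$ is the stated bound, and in particular $r_n\to0$. Letting $n\to\infty$ and then $m\to\infty$ gives $\beta\limsup_n\Lambda_nr_n^2\le2\sigma R^2$. Now let $\sigma\downarrow0$.

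(ii) For $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\lambda\in\mathbb R$,
$$|1-\lambda+\lambda\zeta|^2=1+\lambda(\lambda-1)|1-\zeta|^2. \tag{14}$$
On $\mathbb C$, let $z_1=1$ and let $S$ be multiplication by such a $\zeta$ with $|1-\zeta|^2=1/\Lambda_n$. Put $s=p/\Lambda_n\le1/(4\Lambda_n)$. By (7) and (14),
$$r_n^2=\frac{c^2}{\Lambda_n}(1-s)\prod_{j<n}\big[(1-s)(1+q_js)\big].$$
The $j$-th factor is at least $1-(1-q_j)s-s^2$, and $\sum_{j<n}\big((1-q_j)s+s^2\big)\le\frac14+\frac1{16}$. Therefore $\Lambda_nr_n^2/c^2\ge\frac34\cdot\frac{11}{16}>\frac12$. □

**Remark 3.8.** For constant $\gamma<\gamma^*(c,1)$, $\Lambda_n$ has order $n$. This gives the rate $o(k^{-1/2})$ known for the Krasnoselskiĭ–Mann algorithm [5]. For $\gamma=\gamma^*(c,1)$ we have $\Lambda_n=\sqrt n$. So the largest admissible parameter still gives convergence, but it is slower in the worst case.

## 4. Divergence results

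### 4.1. Sequences of mappings

By (7) and (14), if $S_{2n-1}$ and $S_{2n}$ are rotations of $\mathbb C$ by $\zeta$ and $\zeta'$, then $|z_{n+1}|^2=\Pi_n(t,t')|z_n|^2$, where
$$\Pi_n(t,t')=(1-pt)(1+pq_nt'),\qquad t=|1-\zeta|^2,\quad t'=|1-\zeta'|^2.$$
Suppose that $1\le\rho<\infty$, $0\le\varepsilon\le1$ and $\rho^2q_n\ge1+\varepsilon$. With $s=p\varepsilon/\rho^2\le\varepsilon/4$, we get
$$\Pi_n(\varepsilon/\rho^2,\varepsilon)\ge(1-s)\big(1+(1+\varepsilon)s\big)\ge1+\frac{p\varepsilon^2}{2\rho^2}. \tag{15}$$

**Theorem 4.1.** *Let $c\in(0,1)$ and $\rho\in[1,\infty]$, and suppose that (3) fails. Then there are linear mappings $T_k$ on $\ell^2$ satisfying Assumption 3.2 with $e_n\equiv0$, and a starting point for which $\{x_k\}$ is unbounded.*

**Proof.** If $\rho<\infty$, put $t_{2n}=\min\{1,(\rho^2q_n-1)_+\}$ and $t_{2n-1}=t_{2n}/\rho^2$. If $\rho=\infty$, put $t_{2n-1}=0$, and let $t_{2n}=4$ when $q_n>0$ and $t_{2n}=0$ otherwise. By (4) and (15), in both cases
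$$\prod_{n\le N}\Pi_n(t_{2n-1},t_{2n})\to\infty\qquad(N\to\infty).$$
Choose $N_j$ for which this product is at least $16^j$, and unimodular numbers $\zeta_k$ with $|1-\zeta_k|^2=t_k$.

On complex $\ell^2$, let $S_k$ multiply the $j$-th coordinate by $\zeta_k$ if $k\le2N_j$, and by $0$ otherwise. Put $T_k=(1-c)I+cS_k$. For each $j$ and all large $k$, the $j$-th coordinate of $x-T_kx$ is $c$ times that of $x$. This gives $C=\{0\}$ and (B2). Condition (B3) holds coordinatewise because $\rho\ge1$.

For $z_1=(2^{-j})_j$, the $j$-th coordinate of $x_{2N_j+2}$ has modulus at least $(1-c)2^j$. □

### 4.2. A single mapping

The preceding example changes its rotation angles with $k$. We now show that a single nonlinear mapping can imitate decreasing angles along a suitable orbit. Its nonexpansiveness will follow from the sign of an oscillatory integral.

Let $\mathbb D=\{\omega\in\mathbb C:|\omega|<2\}$ and $h(\omega)=(1-\omega)^2(1+\omega/2)$. On $[0,1]$, $h$ is the function known as Euclid's hat in dimension three [8].

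**Lemma 4.2.** *For each $\Gamma>0$ there is $\eta>0$ with the following property. Let $m$ and $\phi$ be holomorphic on $\mathbb D$ and real on $(-2,2)$, with $\phi(0)=0$, $|m-1|\le\eta$ and $|\phi(\omega)-\omega|\le\eta$ on $\mathbb D$. Then, for all $\sigma\in[1,\Gamma+1]$ and $\tau>0$,*
$$W:=\int_0^1\omega h(\omega)^2e^{-\sigma\omega^2}m(\omega)\sin(\tau\phi(\omega))\,d\omega>0.$$

**Proof.** Put $f_\sigma(\omega)=\omega h(\omega)^2e^{-\sigma\omega^2}$. Then $f_\sigma(0)=0$, $f_\sigma''(0)=-6$, and $f_\sigma$ has a zero of order four at $1$.

We first treat large $\tau$. By Cauchy's estimates, $m-1$ and $\phi(\omega)-\omega$ are $O(\eta)$ in $C^5[0,1]$. For small $\eta$ we may therefore define $F=(f_\sigma m/\phi')\circ\phi^{-1}$ on $[0,\phi(1)]$. By the chain rule, there are $\eta_0\in(0,1)$ and $M>0$, depending only on $\Gamma$, such that $F''(0)\le-5$ and $\int|F^{(4)}|\le M$ whenever $\eta\le\eta_0$. Moreover, $F(0)=0$, and $F,F',F'',F'''$ vanish at $\phi(1)$. Four integrations by parts give
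$$W=\int_0^{\phi(1)}F(s)\sin(\tau s)\,ds=-\frac{F''(0)}{\tau^3}+\frac1{\tau^4}\int_0^{\phi(1)}F^{(4)}(s)\sin(\tau s)\,ds.$$
This is positive for $\tau\ge M$.

For the remaining values of $\tau$, consider
$$W_0(\sigma,\tau)=\int_0^1f_\sigma(\omega)\frac{\sin(\tau\omega)}\tau\,d\omega,$$
extended continuously to $\tau=0$. Let $B\subset\mathbb R^3$ be the ball of radius $\frac12$ centered at $0$, and put $H=\frac6\pi\mathbf 1_B*\mathbf 1_B$. The formula for the volume of the intersection of two balls gives $H(x)=h(|x|)$ for $|x|\le1$ and $H(x)=0$ otherwise. In polar coordinates,
$$4\pi W_0(\sigma,|\xi|)=\int_{\mathbb R^3}H(x)^2e^{-\sigma|x|^2}e^{-i\langle x,\xi\rangle}\,dx.$$
The Fourier transform $\widehat H=\frac6\pi(\widehat{\mathbf 1_B})^2$ is nonnegative, integrable and not identically zero. The last integral is a positive multiple of the convolution of $\widehat H*\widehat H$ with a Gaussian, so it is strictly positive.

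Thus $W_0$ has a positive minimum $\kappa$ on $[1,\Gamma+1]\times[0,M]$. Since $0\le f_\sigma\le1$ on $[0,1]$, we have $|W/\tau-W_0(\sigma,\tau)|\le3\eta$. Any positive $\eta<\min\{\eta_0,\kappa/3\}$ has the required property. □

**Theorem 4.3.** *Let $c\in(0,1)$, and let $\{\gamma_{2n+1}\}$ be nonincreasing or nondecreasing. Then the following are equivalent.*

(a) *$\sum_n(\gamma_{2n+1}-\gamma^*(c,1))_+^2<\infty$.*

(b) *For every real Hilbert space, every $c$-averaged $T$ with a fixed point and all starting points, Algorithm 3.1 with $T_k=T$ converges weakly to a fixed point of $T$.*

(c) *For every $c$-averaged $T$ on $\ell^2$ with $T0=0$ and all starting points, the iterates are bounded.*

**Proof.** Theorem 3.4 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. We construct an unbounded orbit.

If $\lim_n\gamma_{2n+1}>\gamma^*(c,1)$, possibly with an infinite limit, then $q_n\ge1+\varepsilon$ for some $\varepsilon\in(0,1]$ and all large $n$. On complex $\ell^2$, let $S$ be multiplication by a unimodular $\zeta$ with $|1-\zeta|^2=\varepsilon$. Every factor in (14) is at least $3/4$. So (15) gives $\|z_n\|\to\infty$ and $\|y_n\|\to\infty$ whenever $z_1\neq0$.

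Otherwise, $\{\gamma_{2n+1}\}$ is nonincreasing and all its terms exceed $\gamma^*(c,1)$. Then $1<b_n\le b_1$, and
$$\Delta_n:=b_n(b_n-1)-p=p(q_n-1)$$
is positive and nonincreasing. By (4), $A_N:=\sum_{n\le N}\Delta_n^2\to\infty$.

*Step 1: a finite orbit.* Fix $\Gamma>0$. For $N\in\mathbb N$ and $n\le N$, put $w_n=(\Gamma\Delta_n/A_N)^{1/2}$. Then
$$w_1\ge\dots\ge w_N>0,\qquad\sum_{n\le N}\Delta_nw_n^2=\Gamma,\qquad\sum_{n\le N}w_n^4=\frac{\Gamma^2}{A_N}.$$
In particular, $w_1\to0$ as $N\to\infty$. Put $\theta_{2n-1}=\theta_{2n}=w_n$, and let $\lambda_k$ be as in (7). In $\mathcal K=L^2([0,1];\mathbb C)$ define, for $1\le k\le 2N$,
$$v_1(\omega)=h(\omega)e^{-(\Gamma+1)\omega^2/2},\qquad \tilde v_k(\omega)=e^{i\theta_k\omega}v_k(\omega),\qquad v_{k+1}=(1-\lambda_k)v_k+\lambda_k\tilde v_k.$$

*Step 2: growth of the norm.* For $\lambda\in[c,b_1]$, the functions $\ell_\lambda(s)=\log(1-\lambda+\lambda e^{is})$, with $\ell_\lambda(0)=0$, are holomorphic and uniformly bounded on a common disc around $0$. Put
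$$a_\lambda(s)=\frac{\ell_\lambda(s)+\ell_\lambda(-s)}2,\qquad\psi_\lambda(s)=\frac{\ell_\lambda(s)-\ell_\lambda(-s)}{2i}.$$
For real $s$, these are the real and imaginary parts of $\ell_\lambda(s)$. Since $a_\lambda$ is even and $\psi_\lambda$ is odd, there are $s_0,K>0$, independent of $\lambda$, such that for complex $|s|\le s_0$,
$$\Big|a_\lambda(s)-\frac{\lambda(\lambda-1)}2s^2\Big|\le K|s|^4,\qquad|\psi_\lambda(s)-\lambda s|\le K|s|^3. \tag{16}$$

Take $N$ so large that $2w_1\le s_0$. For $k\le2N+1$ and $\omega\in\mathbb D$, put
$$\sigma_k=\sum_{2n<k}\Delta_nw_n^2\in[0,\Gamma],\qquad E_k(\omega)=\sum_{j<k}a_{\lambda_j}(\theta_j\omega)-\frac{\sigma_k\omega^2}2.$$
The quadratic terms for the indices $2n-1$ and $2n$ add up to $\Delta_nw_n^2\omega^2/2$. At most one index is unpaired, and it is odd. Hence
$$\max_k\sup_{\mathbb D}|E_k|\le32K\Gamma^2/A_N+w_1^2\to0\qquad(N\to\infty). \tag{17}$$
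On $[0,1]$ we have
$$|v_k(\omega)|=h(\omega)\exp\Big(-\frac{(\Gamma+1-\sigma_k)\omega^2}2+E_k(\omega)\Big). \tag{18}$$
Since $\sigma_{2N+1}=\Gamma$, for large $N$ we obtain
$$\|v_1\|^2\le\Gamma^{-1/2},\qquad\|v_{2N+1}\|^2\ge\frac12\int_0^1h(\omega)^2e^{-\omega^2}d\omega. \tag{19}$$

*Step 3: nonexpansiveness.* We claim that, for large $N$,
$$\langle\tilde v_k,\tilde v_l\rangle\ge\langle v_k,v_l\rangle\qquad(1\le k<l\le2N). \tag{20}$$
Put $d=\theta_k-\theta_l\ge0$. Equality holds in (20) if $d=0$, so let $d>0$. Define
$$\Psi(\omega)=\sum_{j=k}^{l-1}\psi_{\lambda_j}(\theta_j\omega),\qquad V=\sum_{j=k}^{l-1}\lambda_j\theta_j,\qquad\tau=V-\frac d2,\qquad\phi(\omega)=\frac{\Psi(\omega)-d\omega/2}\tau.$$
Let $n$ be such that $k\in\{2n-1,2n\}$. Since $d>0$, we have $l>2n$, so $V\ge b_nw_n\ge d$ and $\tau\ge V/2>0$. Also $\phi(0)=0$. By (16) and $\lambda_j\ge c$,
$$\sup_{\mathbb D}|\phi(\omega)-\omega|\le\frac{8K}\tau\sum_{j=k}^{l-1}\theta_j^3\le\frac{16Kw_1^2}c. \tag{21}$$

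Since $v_l\overline{v_k}=|v_k||v_l|e^{i\Psi}$, formula (18) gives
$$\begin{aligned}\langle\tilde v_k,\tilde v_l\rangle-\langle v_k,v_l\rangle&=\int_0^1|v_k||v_l|\big[\cos(\Psi-d\cdot\omega)-\cos\Psi\big]\,d\omega\\&=d\int_0^1\omega h(\omega)^2e^{-\sigma\omega^2}m(\omega)\sin(\tau\phi(\omega))\,d\omega,\end{aligned}$$
where
$$\sigma=\Gamma+1-\frac{\sigma_k+\sigma_l}2\in[1,\Gamma+1],\qquad m(\omega)=e^{E_k(\omega)+E_l(\omega)}\,\frac{\sin(d\omega/2)}{d\omega/2}.$$
By (17), (21) and $d\le w_1$, both $m-1$ and $\phi(\omega)-\omega$ tend to $0$ uniformly on $\mathbb D$ as $N\to\infty$, uniformly in $k$ and $l$. Lemma 4.2 now proves (20).

Since $\|\tilde v_k\|=\|v_k\|$, (20) shows that the assignment $0\mapsto0$, $v_k\mapsto\tilde v_k$ $(k\le2N)$ is well defined and nonexpansive. Extend it to a nonexpansive mapping $S$ on $\mathcal K$. The orbit of (7) with $S_k=S$ and $\overline x_1=v_1$ then passes through $v_1,\dots,v_{2N+1}$.

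*Step 4: an unbounded orbit.* By (19), the ratio $\|v_{2N+1}\|/\|v_1\|$ becomes arbitrarily large as $\Gamma$ increases. Replacing $S$ by $tS(\cdot/t)$, with $t>0$, scales its orbits by $t$. So for each $j\in\mathbb N$ there is a nonexpansive $S^{(j)}$ on $\mathcal K$ that fixes $0$ and has an orbit of (7) starting at norm $2^{-j}$ and reaching norm at least $j$.

The direct sum of the mappings $S^{(j)}$ is nonexpansive on $\ell^2(\mathbb N;\mathcal K)\cong\ell^2$ and fixes $0$. The orbit $\{\overline x_k\}$ of the combined starting point is unbounded. Since $\{\gamma_{2n+1}\}$ is bounded, $\{x_k\}$ is unbounded too. Thus (c) fails. □

**Remark 4.4.** Linear mappings do not suffice in Theorem 4.3. Take $\gamma_{2n+1}=\gamma^*(c,1)+n^{-1/2}$, so that (a) fails and $1\le q_n\le1+Ln^{-1/2}$. For $t\in[0,4]$ and $s=pt$,
$$\prod_{n\le N}\Pi_n(t,t)\le\exp(2L\sqrt N\,s-Ns^2)\le e^{L^2}.$$
Von Neumann's inequality [15] states that $\|f(S)\|\le\max_{|\zeta|=1}|f(\zeta)|$ for every polynomial $f$ and every linear contraction $S$ on a complex Hilbert space. After complexification, it shows that all orbits of all linear $c$-averaged mappings are bounded for these parameters.

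**Remark 4.5.** Monotonicity cannot be dropped from Theorem 4.3. Let $c=\frac12$, and let $\gamma_{2n+1}$ be $0$ for odd $n$ and $\frac32$ for even $n$. Then (a) fails. Inequality (13) holds for arbitrary parameters. With $\eta=0$ and odd $n$, it gives
$$D_{n+1}^2\le D_n^2-2r_n^2,\qquad D_{n+2}^2\le D_{n+1}^2+\tfrac14r_{n+1}^2.$$
For such $n$, Lemma 3.6 gives $r_{n+1}\le r_n$. Hence $r_n\to0$ and $\{D_n\}$ converges for each fixed point $u$. Weak convergence follows as in Theorem 3.4, starting from (12).

## 5. Projection algorithm and convergence result

In this section and the next, for a positive sequence $\{\delta_k\}$ we put
$$\rho_\delta:=\max\Big\{1,\ \sup_n\frac{\delta_{2n}}{\delta_{2n-1}}\Big\}.$$

**Problem 5.1.** *Given closed convex sets $C_j\subset\mathcal H$ $(j\in\mathbb N)$ with nonempty intersection, find a point of $\bigcap_jC_j$.*

**Corollary 5.2.** *Let $\{a_j\}\subset(0,\infty)$ be summable, let $\{\delta_k\}\subset[\underline\delta,\overline\delta]\subset(0,2)$, and put*
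$$U_k=\frac{\sum_{j\le k}a_jP_{C_j}}{\sum_{j\le k}a_j},\qquad T_k=(1-\delta_k)I+\delta_kU_k.$$
*If $\sum_n(\gamma_{2n+1}-\gamma^*(\overline\delta/2,\rho_\delta))_+^2<\infty$, then Algorithm 3.1 converges weakly to a solution of Problem 5.1.*

**Proof.** Each $U_k$ is firmly nonexpansive, so $T_k$ is $\overline\delta/2$-averaged. For $u\in\bigcap_iC_i$ and $j\le k$,
$$\langle x-U_kx,x-u\rangle\ge\frac{a_j}{\sum_ia_i}\operatorname{dist}(x,C_j)^2.$$
This gives $C=\bigcap_jC_j$. It also gives (B2), because $\operatorname{dist}(\cdot,C_j)$ is weakly lower semicontinuous. Finally,
$$\|U_kx-U_{k-1}x\|\le\frac{a_k}{a_1}\|P_{C_k}x-U_{k-1}x\|\le\frac{2a_k}{a_1}\operatorname{dist}(x,C).$$
So (B3) holds with $\rho=\rho_\delta<\infty$ and $e_n=4a_{2n}/a_1$, and Theorem 3.4 applies. □

## 6. Forward-backward algorithm and convergence result

**Problem 6.1.** *Let $A:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, and let $B:\mathcal H\to\mathcal H$ be $\mu$-cocoercive for some $\mu>0$, that is, let $\mu B$ be firmly nonexpansive. Assuming that $A+B$ has a zero, find one.*

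For $\delta>0$, put $F_\delta=(I+\delta A)^{-1}\circ(I-\delta B)$.

**Corollary 6.2.** *Let $\{\delta_k\}\subset[\underline\delta,\overline\delta]\subset(0,2\mu)$, $T_k=F_{\delta_k}$ and $c=2\mu/(4\mu-\overline\delta)$. If $\sum_n(\gamma_{2n+1}-\gamma^*(c,\rho_\delta))_+^2<\infty$, then Algorithm 3.1 converges weakly to a solution of Problem 6.1.*

**Proof.** For $\delta\in(0,2\mu)$, the mapping $F_\delta$ is $2\mu/(4\mu-\delta)$-averaged and its fixed points are the zeros of $A+B$ [2, Proposition 26.1 (iv)]. This gives (B1).

We recall the standard comparison of residuals. Put $g=x-F_\delta x$, $g'=x-F_{\delta'}x$ and $\kappa=\delta'/\delta$. Since $g/\delta-Bx\in A(x-g)$ and $g'/\delta'-Bx\in A(x-g')$, monotonicity gives $\langle\kappa g-g',g'-g\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\|g'\|-\|g\|)(\|g'\|-\kappa\|g\|)\le0.$$
Thus $\|g'\|\le\max\{1,\kappa\}\|g\|$, which proves (B3) with $\rho=\rho_\delta$ and $e_n=0$. It also gives $\|x-F_{\underline\delta}x\|\le\|x-T_kx\|$, so (B2) follows from demiclosedness. Theorem 3.4 applies. □

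**Remark 6.3.**

- Since $\rho_\delta<\infty$, Corollaries 5.2 and 6.2 strictly enlarge the inertial ranges for weak convergence in [13, Corollaries 4.5 and 5.2].
- If $B=0$, the proof works with $c=\frac12$, and the threshold is $\sqrt{1+\rho_\delta^{-2}}$. For constant step sizes it equals $\sqrt2$. This value is optimal by Theorem 4.3, since every firmly nonexpansive mapping on $\mathcal H$ is the resolvent of a maximally monotone operator.
- Under the operator and step size hypotheses of [13, Theorem 6.5], the primal-dual algorithm of that paper is Algorithm 3.1 for one $c$-averaged mapping on a renormed product space. Theorems 3.4 and 3.7 therefore apply to it with $\rho=1$.

## 7. Conclusions

Condition (3) is necessary and sufficient for weak convergence of Algorithm 3.1 over the whole class described by Assumption 3.2. Comparability of consecutive residuals raises the threshold and changes the summability exponent from $1$ to $2$. For a single mapping, the condition is sufficient for all parameter sequences and necessary for monotone ones.

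Two questions are not settled here. The first is the exact condition for a single mapping with nonmonotone parameters. The second is the exact summability condition in a fixed finite dimension, since our borderline counterexamples are infinite-dimensional.
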